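# Learning Low Dimensional State Spaces from Few Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit short sequences in many ways, most of which fail on longer ones. Cohen-Karlik et al. (2023) showed that a balanced linear RNN of any width extrapolates once it matches a balanced teacher of dimension $n$ on *all* sequences of a length $k>2n$. We ask how many sequences it has to match. For independent Gaussian inputs and $n=k^{o(1)}$, we prove a sharp phase transition at
$$2n+(\kappa+o(1))\log k$$
sequences, where $\kappa>0$ is a universal constant. Unlimited width and unregularized training thus cost only an additive logarithm beyond the teacher's $2n$ parameters. For all $k>2n$, we also show that a single set of $2n+O(\log k\cdot\log(2+n/\log k))$ sequences serves every teacher at once, with no stability or eigenvalue separation assumption. The proofs combine a construction of nonnegative polynomial majorants with ideas from the theory of random polynomials.

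## 1 Introduction

RNNs trained by gradient descent often remain accurate beyond the sequence lengths seen in training. Cohen-Karlik et al. (2023) explained this *implicit extrapolation* for linear RNNs with symmetric transition matrices. Gradient Flow (GF) preserves balancedness, a balanced RNN encodes a nonnegative measure, and a measure with $n$ atoms is determined by its moments up to order $2n$. Training length $k>2n$ therefore suffices, whatever the student's width.

This argument concerns the population loss. With $N<k$ training sequences the student need not match any individual moment, since it sees only $N$ random combinations of $k$ moments. It is then unclear whether balancedness still forces extrapolation. Compressed sensing would suggest that on the order of $n\log k$ sequences are required.

In this paper we show that the two costs add. The teacher accounts for $2n$ sequences. A further $\kappa\log k$ are needed to exclude spurious modes at the time scales between $1$ and $k$. Above this threshold, every balanced interpolant extrapolates. Below it, GF converges to an interpolant that does not extrapolate, from an open set of initializations that includes balanced ones. In particular, longer training sequences raise the number of examples needed for a guarantee.

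Two deterministic facts drive the analysis. First, the error of a balanced student of any width is close, in relative terms, to a subspace of dimension about $2n+\log k$. Second, although this subspace depends on $n$ eigenvalues, the family of all such subspaces has only polylogarithmic entropy.

## 2 Related Work

Our setting is that of Cohen-Karlik et al. (2023). Slutzky et al. (2025) studied finite training sets for diagonal models, and showed that special cleanly labeled examples can destroy generalization. They did not determine how many random examples are needed.

The closest sample complexity results use Hankel nuclear norm regularization. Cai et al. (2016) and Sun et al. (2022) recover a system of order $n$ from $O(n\log^2k)$ Gaussian inputs with specially shaped variances. Their results allow complex eigenvalues, which ours do not. For unshaped inputs, Sun et al. show that this method needs $\Omega(k^{1/3})$ sequences already for the impulse response $(1,1,\dots)$. That teacher is balanced, so our threshold for it is $(\kappa+o(1))\log k$.

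Donoho and Tanner (2009) analyzed nonnegative sparse recovery through the neighborliness of randomly projected simplices. There the logarithm multiplies the sparsity. For exactly parameterized analytic models, Sontag (2002) showed that $2r+1$ generic experiments identify $r$ parameters, which here gives $4n+1$. Theorem 2 needs only $(2+o(1))n$ when $\log k=o(n)$.

We borrow several ideas. The reduction of phase transitions to Gaussian widths is standard (Gordon, 1988; Amelunxen et al., 2014). Real exponentials are known to have logarithmic numerical rank (Beckermann and Townsend, 2017; Hazan et al., 2017). Our Lemma 2 measures accuracy relative to the student's *error*, however small, which is what exact extrapolation requires. The passage from random polynomials to a stationary process with covariance $\operatorname{sech}$ follows Dembo et al. (2002). Our covering argument uses expansions like those of the fast multipole method (Greengard and Rokhlin, 1987).

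## 3 Linear Recurrent Neural Networks

An RNN of dimension $d$ has parameters $\Theta=(\mathbf A,\mathbf B,\mathbf C)$, with $\mathbf A=\mathbf A^\top\in\mathbb R^{d\times d}$ and $\mathbf B,\mathbf C^\top\in\mathbb R^d$. It computes
$$\mathbf s_{t+1}=\mathbf A\mathbf s_t+\mathbf Bx_t,\qquad y_t=\mathbf C\mathbf s_t,\qquad \mathbf s_0=0 .$$
Its impulse response $(\mathbf C\mathbf A^j\mathbf B)_{j\ge0}$ is the moment sequence of a signed measure on the eigenvalues of $\mathbf A$.

The RNN is *balanced* if $\mathbf B=\mathbf C^\top$. Balanced RNNs of dimension $d$ yield exactly the nonnegative measures with at most $d$ atoms. Exchanging $\mathbf B$ and $\mathbf C^\top$ is an isometry that preserves the impulse response, so GF preserves balancedness on any training set.

Unless stated otherwise, the teacher is balanced, its measure $\mu$ has exactly $n\ge1$ atoms, and $k>2n$. The student's measure is denoted $\nu$. The student *extrapolates* if its entire impulse response equals the teacher's.

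The training set $S$ consists of $N$ independent standard Gaussian sequences of length $k$, each labeled with the teacher's final output. Let $X\in\mathbb R^{N\times k}$ hold the reversed sequences, and set
$$\gamma(x)=(1,x,\dots,x^{k-1}),\qquad h=\int\gamma\,d(\nu-\mu),\qquad \Delta=N-2n .$$
The population loss is $\mathcal L=\|h\|^2$, and the empirical loss is $\mathcal L_S=\|Xh\|^2/N$.

**Definition 1.** The set $S$ **certifies** the teacher if every balanced student, of any dimension, with $\mathcal L_S=0$ extrapolates. It **misleads** if, for every $d\ge k$, some balanced student of dimension $d$ has a neighborhood from which GF always converges to a point that has $\mathcal L_S=0$ and does not extrapolate.

We identify $\mathbb R^k$ with the real polynomials of degree below $k$. Then $\langle f,\gamma(x)\rangle=f(x)$, and $\|f\|$ is the $L^2$ norm on the unit circle. Let $W_Q\subseteq\mathbb R^k$ be the subspace of multiples of a polynomial $Q$.

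Let $q$ be the monic polynomial of degree $n$ vanishing on the teacher's atoms. If the student is balanced and $h=0$, then $\int q^2d\nu=\langle q^2,h\rangle=0$. Hence $\nu$ is supported on the roots of $q$, and $\nu=\mu$ by invertibility of Vandermonde matrices. This is the extrapolation lemma of Cohen-Karlik et al. (2023). It remains to decide when $Xh=0$ implies $h=0$.

## 4 Theoretical Analysis

Section 4.1 locates the phase transition for a given teacher. Section 4.2 treats all teachers simultaneously, and Section 4.3 treats nonzero training loss. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 4.1 Extrapolation Has a Sharp Threshold in the Number of Sequences

**Theorem 1.** *There is a universal constant $\kappa\in[1/\pi,\infty)$ such that the following hold.*

1. *If $N\le2n$, then $S$ almost surely misleads.*
2. *If $N\ge2n+C\log k$, then $S$ certifies the teacher with probability at least $1-e^{-\Delta/8}$.*
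3. *Fix $\eta\in(0,\kappa)$, and let $k\to\infty$ along any sequence of teachers with $n=k^{o(1)}$. With probability tending to one, $S$ certifies the teacher if $N\ge2n+(\kappa+\eta)\log k$, and misleads if $N\le2n+(\kappa-\eta)\log k$.*

The proof rests on three lemmas. Write $W=W_{q^2}$, let $P_W$ be the orthogonal projection onto $W$, and let $K$ be the convex cone generated by the vectors $P_W\gamma(x)$, $x\in\mathbb R$. Its Gaussian width is
$$w(K)=\mathbb E\sup\{\langle G,v\rangle:\ v\in K,\ \|v\|\le1\},$$
where $G$ is standard Gaussian.

**Lemma 1.** *Let $\Delta\ge1$ and $t>0$. Each of the following holds with probability at least $1-e^{-t^2/2}$.*

- *If $\sqrt\Delta\ge w(K)+1+t$, then $S$ certifies the teacher.*
- *If $\sqrt\Delta\le w(K)-1-t$ and $n+\Delta(\Delta+1)\le k$, then every nonempty subset of $S$ misleads.*

*For $\Delta=0$, the second conclusion holds almost surely.*

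*Proof sketch (complete proof in Appendix A.2).* Perturbing the teacher's atoms and weights absorbs $2n$ equations. The remaining $\Delta$ equations act on $K$ as a Gaussian matrix.

The next lemma is where balancedness enters. For $\xi\in[1/k,1)$ let $E_\xi=\{x:1-\xi\le|x|\le(1-\xi)^{-1}\}$, and let $E_1=\mathbb R$.

**Lemma 2.** *Let $k$ be odd, $\xi\in[1/k,1]$ and $\epsilon\in(0,1/2]$. There is a real polynomial $g$, depending only on $k,\xi,\epsilon$, with*
$$\deg g\le C\log(k\xi/\epsilon)\log(1/\epsilon),$$
*which has the following property. For every nonzero real polynomial $q$ and every $f\in W_{q^2g}$, some $F\in W_{q^2}$ satisfies*
$$|f|\le F\ \text{ on }E_\xi,\qquad \|F\|\le\epsilon\|f\| .$$

*Proof sketch (complete proof in Appendix A.3).* We reflect the roots of $f/q^2$ out of the unit disc. This preserves the norm and removes all sign changes on $(-1,1)$. Because of the roots of $g$, it also greatly increases the magnitude there. Adding the reversed polynomial handles $|x|>1$.

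Suppose $v=\int\gamma\,d\rho$, where the atoms of $\rho$ outside the roots of $q$ are positive and lie in $E_\xi$. Then $|\langle f,v\rangle|\le\langle F,v\rangle$, so
$$\|P_{W_{q^2g}}v\|\le\epsilon\,\|P_{W_{q^2}}v\| .\tag{1}$$

**Lemma 3.** *For every teacher, $w(K)^2\le C\log k$. There is a universal $\kappa\in[1/\pi,\infty)$ such that $w(K)^2=(\kappa+o(1))\log k$ whenever $k\to\infty$ and $n=k^{o(1)}$.*

*Proof sketch (complete proof in Appendix A.4).* The upper bound follows from (1). Away from $\pm1$, the normalized curve $P_W\gamma$ is nearly isometric to two copies of a curve that does not depend on the teacher. Subadditivity then yields $\kappa$.

*Proof of Theorem 1.* For part 1, enlarge $S$ to $2n$ sequences and apply Lemma 1. For part 2, combine Lemmas 1 and 3 with $t=\sqrt\Delta/2$. For part 3, take $t$ to be a small multiple of $\sqrt{\log k}$. In the negative case, first enlarge $S$ so that $\Delta=\lfloor(\kappa-\eta)\log k\rfloor$. ∎

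### 4.2 One Training Set Serves All Teachers

Let $\mathcal E_n$ be the set of vectors $\int\gamma\,d\rho$, where $\rho$ is a finitely supported signed measure on $\mathbb R$ with at most $n$ negative atoms. It contains the error of every balanced student against every balanced teacher of dimension at most $n$. Put $\Lambda=2+n/\log k$.

**Theorem 2.** *If $N\ge2n+C\log k\cdot\log\Lambda$, then with probability at least $1-2e^{-\Delta}$,*
$$\|Xh\|^2/N\ \ge\ c\,(\Delta/N)^6\,\|h\|^2\qquad\text{for all }h\in\mathcal E_n .$$
*On this event, the same inputs certify every balanced teacher of dimension at most $n$.*

Together with Theorem 1, this shows that as $n\to\infty$, the number of sequences needed is $(2+o(1))n$ exactly when $\log k=o(n)$. This holds both for one teacher and for all teachers at once.

Theorem 2 also applies to any two symmetric RNNs of dimension at most $n$, balanced or not. The difference of their measures has at most $n$ atoms of one of the two signs, so $h$ or $-h$ lies in $\mathcal E_n$. If they agree on $S$, they therefore have the same impulse response.

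**Lemma 4.** *For every $\epsilon\in(0,1/2]$ there is a family of at most*
$$\exp\big(C\log(k/\epsilon)\log^2(\Lambda/\epsilon)\big)$$
*subspaces, each of dimension at most $2n+C\log(k/\epsilon)\log(1/\epsilon)$, such that every unit vector of $\mathcal E_n$ is within $\epsilon$ of one of them.*

*Proof sketch (complete proof in Appendix A.5).* We group the roots of $q$ by their distance from $\pm1$. A few power sums per group determine $W_{q^2g}$ to accuracy $\epsilon$.

Theorem 2 follows by a union bound and chaining, carried out in Appendix A.6.

### 4.3 Small Training Loss Implies Approximate Extrapolation

**Corollary 1.** *On the event of Theorem 2, let the teacher and student be balanced, with eigenvalues in $[-R,R]$ for some $R\ge1$. Then for every $j\ge0$,*
$$\Big|\int x^j\,d(\nu-\mu)\Big|\le C\,(N/\Delta)^3R^j(2j+1)^{2n}\sqrt{\mathcal L_S}.$$

*Proof.* Let $z_1,\dots,z_{2n}$ be the roots of $q^2$, and put $\pi_i(x)=\prod_{l\le i}(x-z_l)$. Newton interpolation gives
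$$x^j=\sum_{i<2n}a_i\pi_i(x)+a_{2n}(x)q(x)^2,\qquad |a_i|\le\binom ji R^{j-i}\ \text{ on }[-R,R].$$
We have $|\langle\pi_i,h\rangle|\le(2R)^i\|h\|$ for $i\le2n$. By nonnegativity of $\nu$, the last term contributes at most $\sup|a_{2n}|\,\langle q^2,h\rangle$. Summing gives the bound $R^j(2j+1)^{2n}\|h\|$, and Theorem 2 bounds $\|h\|$. ∎

## 5 Conclusion

Balancedness forces extrapolation from barely more random sequences than the teacher has parameters. The excess is logarithmic in the training length, and to leading order it is the same for all low dimensional teachers.

Like the analysis of Cohen-Karlik et al. (2023), our guarantees apply once training has driven the loss down, and they do not assert that it does. Our negative result exhibits an open set of bad initializations, which need not be near zero. We have not computed $\kappa$, nor determined whether the factor $\log\Lambda$ in Theorem 2 is necessary.

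## A Deferred Proofs

### A.1 Auxiliary Facts

We use three known Gaussian estimates.

**(G1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$. The norm of an $N\times r$ standard Gaussian matrix exceeds $\sqrt N+\sqrt r+t$ with probability at most $e^{-t^2/2}$.

**(G2)** (Gordon, 1988.) For a standard Gaussian matrix $Y$ and compact sets $U,U'$ of unit vectors,
$$\mathbb E\min_{u\in U}\max_{u'\in U'}\langle u,Yu'\rangle\ \ge\ \mathbb E\max_{u'\in U'}\langle G,u'\rangle-\mathbb E\max_{u\in U}\langle G,u\rangle .$$

**(G3)** (Halko et al., 2011, Proposition A.3.) For $2\le r\le N$, the least singular value of an $N\times r$ standard Gaussian matrix is below $t(N-r+1)/(e\sqrt N)$ with probability at most $t^{N-r+1}$.

Up to a scalar, a real-rooted polynomial is a product of *inner factors* $z-\lambda$ with $|\lambda|<1$ and *outer factors* $1-\lambda z$ with $0<|\lambda|\le1$. On the unit circle, $|z-\lambda|=|1-\lambda z|$.

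If $|\lambda|\le1$ and $\deg u<k$, then $u$ is a truncation of $(1-\lambda z)u\sum_{j<k}(\lambda z)^j$. Hence $\|u\|\le k\|(1-\lambda z)u\|$, which gives the following.

**(R)** Replacing $\lambda$ by $\lambda'$ in one inner or outer factor of $f\in\mathbb R^k$ changes $f$ by at most $k|\lambda-\lambda'|\,\|f\|$.

### A.2 Lemma 1 (Reduction to Gaussian Width)

Write $\mu=\sum_i\hat p_i\delta_{\hat x_i}$. The space $V=W^\perp$ has the $2n$ vectors $\gamma(\hat x_i),\gamma'(\hat x_i)$ as a basis. Almost surely $X$ is injective on $V$. Let $\Pi:\mathbb R^N\to\mathbb R^\Delta$ be the projection onto $(XV)^\perp$, in orthonormal coordinates determined by $X|_V$. Since $X|_V$ and $X|_W$ are independent, $Y=\Pi X|_W$ is standard Gaussian.

Let $U$ be the set of unit vectors in the closure of $K$. Then $\mathbb E\max_{u\in U}\langle G,u\rangle$ lies in $[w(K)-1,w(K)]$. The corresponding quantity for the unit sphere of $\mathbb R^\Delta$ lies in $[\sqrt\Delta-1,\sqrt\Delta]$.

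*Certification.* By (G1) and (G2), $\min_{u\in U}\|Yu\|>0$ with the stated probability. Suppose a balanced student has $Xh=0$. Then $P_Wh\in K$ and $YP_Wh=\Pi Xh=0$, so $h\in V$. Injectivity on $V$ gives $h=0$.

*Failure.* By (G1) and (G2), with the stated probability no closed half-space through the origin contains $YK$. Hence $YK=\mathbb R^\Delta$. Apply Carathéodory's theorem to the vertices of a simplex around the origin. We obtain $M\le\Delta(\Delta+1)$ points $x_j$, none a root of $q$, such that the vectors $\Pi X\gamma(x_j)$ positively span $\mathbb R^\Delta$. Minus their sum is a nonnegative combination of them, so some combination with strictly positive coefficients vanishes. If $\Delta=0$, take a single point $x_1$ with $q(x_1)\ne0$.

Consider the map
$$\Psi(p,y,a)=X\Big(\sum_{i\le n}p_i\gamma(y_i)+\sum_{j\le M}a_j\gamma(x_j)-\int\gamma\,d\mu\Big).$$
At $(\hat p,\hat x,0)$, its derivative in $(p,y)$ has image $XV$. The full derivative is therefore surjective, and its kernel contains a vector with all $a_j>0$. By the implicit function theorem, this vector is tangent to a curve in $\Psi^{-1}(0)$. A nearby point on the curve has positive weights and a surjective derivative.

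This point defines a balanced diagonal student $\Theta^*$, which we pad with zeros to dimension $d$. It satisfies $\mathcal L_S=0$ and $\langle q^2,h\rangle=\sum_ja_jq(x_j)^2>0$. The map $\Theta\mapsto Xh$ is a submersion at $\Theta^*$.

On a small ball around $\Theta^*$ we thus have $\langle q^2,h\rangle>0$ and $\|\nabla\mathcal L_S\|\ge2\sigma\sqrt{\mathcal L_S}$ for some $\sigma>0$. Inside the ball, GF satisfies $\frac d{d\tau}\sqrt{\mathcal L_S}\le-\sigma\|\dot\Theta\|$, and the loss decays exponentially. Trajectories starting close enough to $\Theta^*$ therefore stay in the ball and converge to a point with zero empirical loss and $h\ne0$. Deleting rows of $X$ preserves the submersion property, so the same holds for subsets of $S$. ∎

### A.3 Lemma 2 (Nonnegative Majorants)

Put $\delta=\epsilon/64$ and $r=1-1/k$. Recall that
$$\frac{\tanh s-\tanh t}{1-\tanh s\tanh t}=\tanh(s-t),\qquad \tanh\tfrac12<\tfrac12 .$$
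Among the nonzero numbers $\tanh(i+\frac12)$, $i\in\mathbb Z$, we can therefore choose at most $C\log(k\xi/\epsilon)$ points $t_i$ with the following property. Every $x$ with $1-\xi\le|x|\le1-\delta/k$ satisfies $|x-t_i|\le\frac12|1-t_ix|$ for some $i$.

With $p=\lceil\log_2(1/\delta)\rceil$, define
$$g=(1-z^2)^2\prod_i(z-t_i)^p(1-t_iz)^p,\qquad \beta=\prod_i\Big(\frac{z-t_i}{1-t_iz}\Big)^p,\qquad \omega=\frac{1-z^2}{1-r^2z^2}.$$
The degree of $g$ is as claimed. We have $|\beta|\le\delta$ on the range of $x$ just described, and $|\beta|\le1$ and $0\le\omega\le1$ on $[-1,1]$.

Let $0\ne f=q^2u$ with $g\mid u$. The number $m=k-1-2\deg q$ is even, and $\deg u\le m$. For a polynomial $v$ of degree at most $m$, write $v^*(z)=z^mv(1/z)$.

The function $u/\omega^2$ is a polynomial of the same degree as $u$. Four applications of (R) give $\|q^2u/\omega^2\|\le16\|f\|$. In $u/\omega^2$, replace each complex factor $z-a$ having $|a|<1$ by $1-\bar az$. Call the result $P$, with its sign chosen so that $P(0)>0$. Then $P$ is real, has degree at most $m$, and has no zeros in the open unit disc. In particular, $P>0$ on $(-1,1)$. On the circle, $|P|=|P^*|=|u/\omega^2|$.

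The three rational functions
$$\frac{u}{\omega^2P},\qquad\frac{u^*}{\omega^2P},\qquad\frac{P^*}{P}$$
are holomorphic in the disc and have modulus one on the circle. Each vanishes to order at least $p$ at every $t_i$. For the last two, this is because $u$ and $P$ vanish to that order at $1/t_i$. By the maximum principle, all three are bounded in modulus by $|\beta|$ on the disc. Since $P$ also vanishes at $\pm1/r$, we likewise have $|P^*/P|\le|z^2-r^2|/|1-r^2z^2|$.

We claim that
$$\max(|u(x)|,|u^*(x)|)\le2\delta\,(P+P^*)(x)\qquad\text{for }1-\xi\le|x|<1.\tag{2}$$
The left side is at most $\omega^2|\beta|P$. If $|x|\le1-\delta/k$, this is at most $\delta P$, while $P+P^*\ge(1-\delta)P\ge P/2$. Otherwise $|x|>r$, so
$$\Big|\frac{P^*}{P}\Big|\le\frac{x^2-r^2}{1-r^2x^2}=1-(1+r^2)\omega .$$
Thus $P+P^*\ge\omega P$. Also $\omega\le(2\delta/k)/(1-r^2)\le2\delta$, which proves (2).

For $|x|>1$ we have $u(x)=x^mu^*(1/x)$ and $(P+P^*)(x)=x^m(P+P^*)(1/x)$, with $x^m>0$. By (2) and continuity, $|u|\le2\delta(P+P^*)$ on all of $E_\xi$. The polynomial $F=2\delta q^2(P+P^*)$ lies in $W_{q^2}$, majorizes $|f|$ on $E_\xi$, and has norm at most $64\delta\|f\|=\epsilon\|f\|$. ∎

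### A.4 Lemma 3 (The Width of the Cone)

Suppose first that $k$ is even. Letting $x\to\pm\infty$ shows that the closure of $K$ contains the line through $P_Wz^{k-1}$. The closure is then the orthogonal sum of this line and the closed cone for length $k-1$, so the two widths differ by at most one. We may therefore assume that $k$ is odd.

**Step 1: the upper bound.** Let $K_\xi$ be the cone generated by $P_W\gamma(x)$, $x\in E_\xi$. By (1), for each $j\ge1$ its unit ball lies within $2^{-j}$ of a subspace $W\cap W_{q^2g}^\perp$ of dimension at most $Cj(j+\log k\xi)$.

Write each vector as the telescoping sum of its projections onto these subspaces. The $j$th increment has norm at most $3\cdot2^{-j}$ and lies in the sum of two consecutive subspaces. Hence
$$w(K_\xi)\le C\sum_{j\ge1}2^{-j}\sqrt{j(j+\log k\xi)}\le C\sqrt{1+\log k\xi}.\tag{3}$$
Taking $\xi=1$ proves the first claim.

**Step 2: the constant $\kappa$.** Let $Z$ be the smooth centered stationary Gaussian process with covariance $\operatorname{sech}(s-t)$. For a nonnegative measure $\rho$ of finite mass $|\rho|$ on $[0,T]$, put $Z(\rho)=\int Z\,d\rho$ and $\Gamma(\rho)=\operatorname{Var}Z(\rho)$. The covariance is positive, so cutting $[0,T]$ into unit intervals and applying Cauchy–Schwarz gives
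$$|\rho|^2\le C(1+T)\,\Gamma(\rho).\tag{4}$$
Consequently the quantity
$$D(T)=\mathbb E\sup_{\rho\ge0}\big(2Z(\rho)-\Gamma(\rho)\big)=\mathbb E\Big(\sup_{\rho\ge0,\ \Gamma(\rho)\le1}Z(\rho)\Big)^2$$
is finite. It is nondecreasing, and it is subadditive because $\Gamma(\rho_1+\rho_2)\ge\Gamma(\rho_1)+\Gamma(\rho_2)$. By Fekete's lemma we may define
$$\kappa=2\lim_{T\to\infty}D(T)/T .$$
Convolution with $\operatorname{sech}$ has norm $\pi$ on $L^2$. The choice $d\rho=Z_+\,dt/\pi$ therefore gives $D(T)\ge T/(2\pi)$, so $\kappa\ge1/\pi$.

**Step 3: removing the teacher.** Fix $\alpha\in(0,1)$, and take $k$ large enough that $n\le k^{\alpha/10}$. Put $\xi=k^{\alpha-1}$ and $I=[-1+\xi,1-\xi]$. In the coordinate $t=\operatorname{artanh}x$, the interval $I$ has length $T=(1-\alpha)\log k+O(1)$.

Embed $\mathbb R^k$ in $\ell^2(\mathbb Z)$, viewed as a space of Laurent series. Let $\phi_1,\dots,\phi_{2n}$ be the inner and outer factors of $q^2$, with parameters $\lambda_i$. Let $b$ be the product of $(z-\lambda_i)/(1-\lambda_iz)$ over the inner factors. For $x\in I$ define
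$$v_x=b(z)\,\frac{\sqrt{1-x^2}}{1-xz},\qquad u_x=P_Wv_x .$$
Since $|b|=1$ on the circle, $\langle v_{\tanh s},v_{\tanh t}\rangle=\operatorname{sech}(s-t)$. For $f\in W$ we have $\langle f,v_x\rangle=\sqrt{1-x^2}\,(f/b)(x)$. As $b$ is a square, $P_W\gamma(x)$ is a nonnegative multiple of $u_x$, and the multiple is positive except at roots of $q$.

Let $p$ be the largest odd integer not exceeding $k/(4n+2)$. Put $S_p(y)=\sum_{l<p}y^l$ and $r=1-k^{\alpha/2-1}$, and define
$$f_x(z)=\sqrt{1-x^2}\;S_p(xz)\prod_{i=1}^{2n}\phi_i(z)\,S_p(r\lambda_iz).$$
This polynomial lies in $W$ and has degree below $(k-1)/2$. It is nonnegative on $\mathbb R$, because $p$ is odd and each $\phi_i$ occurs twice.

For complex $|y|\le1$ we have $r|1-y|\le|1-ry|$. Also $r^p\le\exp(-ck^{2\alpha/5})$. Therefore
$$\|f_x\|\le\big((1+r^p)/r\big)^{2n}\le1+O(nk^{-\alpha/2}).$$
Since $|x|\le r$ and $(1-r)/(1-|x|)\le k^{-\alpha/2}$,
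$$\langle f_x,v_x\rangle=(1-x^{2p})\prod_i\frac{(1-\lambda_ix)\big(1-(r\lambda_ix)^p\big)}{1-r\lambda_ix}\ge1-O(nk^{-\alpha/2}).$$
Thus $\|f_x-v_x\|\le\zeta$, where $\zeta=O(k^{-\alpha/5})$ uniformly in $x$ and in the teacher. As $f_x\in W$, the projection $u_x$ is within $\zeta$ of both $f_x$ and $v_x$.

Now perform the same construction of $v_x$ and $f_x$ for the polynomial $z^nq(1/z)$, and apply the isometry $f\mapsto z^{k-1}f(1/z)$. Again put $u_x=P_Wv_x$. This gives vectors indexed by a second copy of $I$, obeying the same estimates and representing the directions $P_W\gamma(1/x)$. The new polynomials $f_x$ lie in $W$ and involve only degrees above $(k-1)/2$. They are nonnegative because $k-1$ is even.

Let $K'$ be the cone generated by the $u_x$ from both copies. Then $K\subseteq K'+K_\xi$, and by continuity $K'$ lies in the closure of $K$.

**Step 4: the width of $K'$.** Extend $Z$ and $\Gamma$ to the two copies of $I$, taking the two processes to be independent. Polynomials $f_x$ from different copies are orthogonal, so $\langle u_x,u_y\rangle$ is within $O(\zeta)$ of the covariance of $Z$. By (4), uniformly over $\rho\ge0$,
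$$\Big\|\int u_x\,d\rho\Big\|^2=(1+o(1))\,\Gamma(\rho),\qquad |\rho|\le C\sqrt{\log k}\,\Big\|\int u_x\,d\rho\Big\|.\tag{5}$$

Let $G$ have independent standard Gaussian coordinates indexed by $\mathbb Z$. Form $G^1$ by resampling the coordinates with index at least $(k-1)/2$. Form $G^2$ by independently resampling those with index at most $(k-1)/2$. Then $G^1$ and $G^2$ are independent, and we may realize $Z$ on copy $i$ as $\langle G^i,v_x\rangle$.

On copy $i$ we have $\langle G,f_x\rangle=\langle G^i,f_x\rangle$. The difference $\psi(x)=\langle G,u_x\rangle-Z(x)$ therefore has standard deviation at most $2\zeta$. Its derivative in $t$ has standard deviation at most $2$, because $\|\partial_tv_{\tanh t}\|=1$. On an interval of length at least one, $\sup\psi^2\le\int(\psi^2+2|\psi\psi'|)\,dt$. Hence $\mathbb E\sup|\psi|\le C\sqrt{\zeta\log k}$, and (5) gives
$$w(K')=(1+o(1))\,\mathbb E\sup_{\rho\ge0,\ \Gamma(\rho)\le1}Z(\rho)+o(1).$$
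The supremum has second moment $2D(T)$ and variance at most one. So $w(K')^2=(1-\alpha+o(1))\,\kappa\log k$.

**Step 5: adding the ends.** Each $f_x$ is nonnegative and lies in $W$, so $\langle f_x,v\rangle\ge0$ for all $v\in K$. For $u=\int u_x\,d\rho\in K'$ and $v\in K_\xi$, (5) then yields
$$\langle u,v\rangle\ge-\zeta|\rho|\,\|v\|\ge-o(1)\|u\|\|v\| .$$
Thus $\|u+v\|\le1$ implies $\|u\|,\|v\|\le1+o(1)$. By (3),
$$w(K')\le w(K)\le(1+o(1))\Big(w(K')+C\sqrt{1+\alpha\log k}\Big).$$
Divide by $\sqrt{\log k}$, let $k\to\infty$, and then let $\alpha\to0$. ∎

### A.5 Lemma 4 (Covering All Teachers)

We may assume that $k$ is odd. For even $k$, cover the first $k-1$ coordinates and add the last coordinate axis to each subspace.

Let $\tau=c\epsilon$ with $c$ small, and put $J=\lceil\log_2(k^2/\tau)\rceil$. We partition the monic real-rooted polynomials $q$ of degree $n$ into classes.

**Cells.** Sort the factors of $q$ into four groups, according to type (inner or outer) and to whether $\lambda\ge0$. Within each group, cell $j\in\{0,\dots,J-1\}$ holds the factors with $1-2^{-j}\le|\lambda|<1-2^{-j-1}$. An *end cell* holds those with $|\lambda|\ge1-2^{-J}$.

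We describe the group of outer factors with $\lambda>0$. The others are treated identically, using $z\mapsto-z$ and the identity $z-\lambda=z(1-\lambda\bar z)$ on the circle.

Let $c_j=1-\frac34 2^{-j}$. In cell $j$, write $\lambda=c_j+(1-c_j)s$ with $|s|\le1/3$. Then
$$1-\lambda z=(1-c_jz)(1-sy_j),\qquad y_j=\frac{(1-c_j)z}{1-c_jz}.$$
On the circle $|y_j|\le1$, and
$$\log(1-sy_j)=y_j\log(1-s)+\sum_{l\ge2}\frac{s^l}{l}\,(y_j-y_j^l).\tag{6}$$
Direct computation on the circle gives
$$1-y_j=\frac{1-z}{1-c_jz},\qquad y_j-y_{j+1}=\frac{(c_{j+1}-c_j)z(1-z)}{(1-c_jz)(1-c_{j+1}z)},$$
$$|1-c_jz|^2=(1-c_j)^2+c_j|1-z|^2 .$$
Both $|y_j||1-y_j|$ and $|y_j-y_{j+1}|$ are therefore at most $C\min(a_j,1/a_j)$, where $a_j=2^j|1-z|$. Uniformly on the circle,
$$\sum_j\big(|y_j||1-y_j|+|y_j-y_{j+1}|\big)\le C.\tag{7}$$

**Classes.** The class of $q$ records the following data for each group.

- The number $n_j$ of factors in each cell, including the end cell.
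- For each $j<J$, the sum of $\log(1-s)$ over cells $0,\dots,j$, rounded down to a multiple of $\tau$.
- For each $j<J$ and $2\le l\le C\log((1+n_j)/\tau)$, the sum of $s^l$ over cell $j$, rounded down to a multiple of $\tau2^{-l}$.

The constant in the last item is chosen so that $2n_j3^{-l}\le\tau2^{-l}$ for all larger $l$. Within a class, the $l$th power sums of each cell thus agree to within $\tau2^{-l}$ for every $l\ge2$.

Given the counts and the records of earlier cells, each record of cell $j$ has at most $C(1+n_j)/\tau$ possible values. There are $J'=4(J+1)$ cells, with $\log k\le J'\le C\log(k/\epsilon)$. The counts can be chosen in at most $(e(1+n/J'))^{J'}$ ways. Since $\log^2$ is concave on $[e,\infty)$, the logarithm of the number of classes is at most
$$CJ'\log^2\frac{e(1+n/J')}{\tau}\le C\log(k/\epsilon)\log^2(\Lambda/\epsilon).$$

**Subspaces in one class are close.** Let $q,\tilde q$ share a class, and let $q_0,\tilde q_0$ be the products of their factors outside the end cells. Sum (6) over these factors and subtract.

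By summation by parts and (7), the first terms contribute $O(\tau)$. The remaining terms also contribute $O(\tau)$, by (7) and the bound $|y-y^l|\le l|y||1-y|$. Hence $|\tilde q_0/q_0-1|\le C\tau$ on the circle.

Take $g$ from Lemma 2 with $\xi=1$ and accuracy $\epsilon/3$, and let $f\in W_{q^2g}$. Multiply $f$ by $(\tilde q_0/q_0)^2$. Then replace the end-cell factors of $q^2$ by the corresponding factors of $\tilde q^2$, one at a time. There are fewer than $k$ replacements, and by (R) each causes a relative change of at most $\tau/k$. Degrees are preserved throughout. For $c$ small enough we obtain $\tilde f\in W_{\tilde q^2g}$ with $\|\tilde f-f\|\le\frac\epsilon3\|f\|$.

**The family.** Choose one representative $q$ per class, and take the subspaces $W_{q^2g}^\perp$. Each has dimension at most $2n+\deg g$.

Let $h\in\mathcal E_n$ be a unit vector. Choose a monic real-rooted $\tilde q$ of degree $n$ vanishing on its negative atoms, and let $q$ represent the class of $\tilde q$. For every unit $f\in W_{q^2g}$, (1) gives
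$$|\langle f,h\rangle|\le\tfrac\epsilon3+|\langle\tilde f,h\rangle|\le\tfrac\epsilon3+\tfrac\epsilon3\big(1+\tfrac\epsilon3\big)\le\epsilon .$$
So $h$ is within $\epsilon$ of $W_{q^2g}^\perp$. ∎

### A.6 Theorem 2 (Uniform Guarantee)

Put $\theta=\Delta/N$, $\epsilon=(a\theta)^4$ and $s=\log(1/\epsilon)$. The constant $a\le e^{-2}$ is fixed below, so $s\ge8$. Let
$$H=C\log(k/\epsilon)\log^2(\Lambda/\epsilon),\qquad m=C\log(k/\epsilon)\,s$$
be the bounds of Lemma 4 on the log-cardinality and the excess dimension.

Write $y=\Delta/\log k$, which we may assume is at least $2$. Then $1/\theta\le\Lambda\le y/\theta$ and $\Lambda\le k$. With $C_a$ depending only on $a$, it follows that
$$s\le C_a\log\Lambda,\qquad\log(k/\epsilon)\le C_a\log k,\qquad\log(\Lambda/\epsilon)\le\log y+2s .$$
Therefore
$$m\le H/s\le C_a\log k\,(\log^2y+\log\Lambda)\le\Delta/8,\tag{8}$$
provided the constant in the theorem is large enough in terms of $a$.

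Let $\mathcal F_j$ be the family of Lemma 4 at accuracy $\epsilon2^{-j}$. Its log-cardinality is at most $(1+j)^3H$, and its members have dimension at most $2n+(1+j)^2m$.

*The coarsest scale.* By (8), members of $\mathcal F_0$ have dimension at most $N-\Delta/2$. Apply (G3) with $t=\sqrt\epsilon$ to each of them. Outside an event of probability $e^{H-s\Delta/4}\le e^{-\Delta}$,
$$\|Xv\|\ge\tfrac16\,\theta\sqrt{N\epsilon}\,\|v\|\qquad\text{for all }v\in U,\ U\in\mathcal F_0 .$$

*The finer scales.* Apply (G1) to $X$ restricted to $U+U'$, for every $U\in\mathcal F_j$ and $U'\in\mathcal F_{j+1}$, with
$$t^2=2\big(\log|\mathcal F_j|+\log|\mathcal F_{j+1}|+\Delta+j+1\big).$$
By (8), outside an event of probability $e^{-\Delta}$, all these restrictions have norm at most $C(1+j)^{3/2}\sqrt{Ns}$. Here $C$ does not depend on $a$.

*Chaining.* Let $h\in\mathcal E_n$ be a unit vector, and let $h_j$ be its approximation from $\mathcal F_j$. Then $\|h_0\|\ge1/2$, $\|h_{j+1}-h_j\|\le2^{1-j}\epsilon$ and $h_j\to h$. Summing the increments gives
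$$\|Xh\|\ge\sqrt{N\epsilon}\,\big(\theta/12-C\sqrt{\epsilon s}\big).$$
Since $s\le\epsilon^{-1/2}$, we have $\sqrt{\epsilon s}\le\epsilon^{1/4}=a\theta$. Fixing $a$ so that $Ca\le1/24$ yields $\|Xh\|\ge c\,\theta^3\sqrt N$, as claimed. ∎
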